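\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\iexp}{\exp^{\mathrm{iso}}}
\newcommand{\ilog}{\log^{\mathrm{iso}}}
\newcommand{\idist}{d^{\mathrm{iso}}}
\newcommand{\itrans}{\mathcal{P}^{\mathrm{iso}}}

\title{Iso-Riemannian Descent by Rescaling:\\ A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Diepeveen and Weber on iso-Riemannian optimization: $\ell^2$-projected gradient iso-Riemannian descent converges linearly for strongly iso-g-convex, iso-$L$-smooth functions. The original proof estimates the norm of the projected gradient twice, through a Polyak--\L{}ojasiewicz inequality and through a descent inequality. We need neither estimate. Adapting a rescaling device from Euclidean optimization, we compare the step of the algorithm with one multiple of the iso-logarithm of the minimizer, and the contraction follows in a line. The hypotheses, step sizes, rate and constant are those of the original. The same comparison applies to a constrained scheme on closed geodesically convex sets. We also shorten the proof of the companion theorem for iso-monotone vector fields.
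\end{abstract}

\section{Introduction}
\label{sec:intro}

When data lie close to a manifold $\M\subset\R^d$, a natural way to use them in an inverse problem is to solve
\[
    \inf_{x\in\M} f(x)
\]
for an objective $f:\R^d\to\R$. Generative models can supply both $\M$ and a Riemannian metric whose geodesics are cheap to evaluate \cite{DBSS}. These geodesics typically have varying Euclidean speed, which distorts the conditioning of $f$. Iso-Riemannian geometry \cite{DN} traverses the same curves at constant Euclidean speed. On this basis, Diepeveen and Weber \cite{DW} proposed \emph{$\ell^2$-projected gradient iso-Riemannian descent} ($\ell^2$-PG-IRD),
\begin{equation}
    x^{(k+1)}:=\iexp_{x^{(k)}}\bigl(-r\,\Proj_{x^{(k)}}\nabla f(x^{(k)})\bigr),\qquad x^{(0)}\in\M,
    \label{eq:scheme}
\end{equation}
where $\Proj_x$ is the $\ell^2$-orthogonal projection onto the tangent space at $x$. Their main theorem \cite[Theorem~3]{DW} says that the iterates converge linearly in $\ell^2$ to the stationary point $\bar x$ if $f$ is $\alpha$-strongly iso-g-convex and iso-$L$-smooth and $0<r\le 1/L$.

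The usual Euclidean proofs show that every step reduces $\|x^{(k)}-\bar x\|_2$. On a manifold this is false (Proposition~\ref{prop:parabola}), so one tracks the value of $f$ instead. In \cite{DW} this is done by Polyak's method \cite{Polyak,KNS}. A separate theorem bounds the optimality gap from above in terms of $\|\Proj_x\nabla f(x)\|_2^2$, which is the Polyak--\L{}ojasiewicz (PL) inequality. A second computation bounds the progress of a step from below in terms of the same quantity. The gradient norm is then eliminated between the two.

The gradient norm need not be introduced at all. Both hypotheses compare $f$ with a quadratic model
\begin{equation}
    m_x^c(v):=(\nabla f(x),v)_2+\frac c2\|v\|_2^2
    \label{eq:model}
\end{equation}
on the tangent space, from above with $c=1/r$ and from below with $c=\alpha$. The step $s$ that takes $x$ to the next iterate $x^+$ minimizes the upper model, and the upper model is the lower one shrunk by the factor $\alpha r$. So for $v=\ilog_x(\bar x)$,
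\[
    f(x^+)-f(x)\;\le\;m_x^{1/r}(s)\;\le\;m_x^{1/r}(\alpha r v)\;=\;\alpha r\,m_x^{\alpha}(v)\;\le\;\alpha r\bigl(f(\bar x)-f(x)\bigr).
\]
Each step therefore removes at least the fraction $\alpha r$ of the optimality gap.

\subsection{Contributions}

The only earlier proof of this theorem that we know is the one in \cite{DW}. It is already elementary, and our contribution is to remove its two intermediate estimates without losing anything in the conclusion. The device we use is not new. Testing a model on the segment towards the minimizer goes back at least to Nesterov \cite{Nesterov}, and Karimireddy, Stich and Jaggi \cite{KSJ} compare two quadratic models as above in their analysis of Euclidean Newton methods. Appendix~\ref{app:related} gives a detailed comparison.

\paragraph{Convergence for functions}
We prove the main theorem of \cite{DW} directly from the definitions (Theorem~\ref{thm:main}). The argument uses smoothness once, strong convexity twice, and the fact that an orthogonal projection is a nearest point. Since it never evaluates the model at the step, it also works when the step is constrained. This gives the same rate on closed geodesically convex subsets of $\M$, and shows that the existence of $\bar x$ need not be assumed (Proposition~\ref{prop:bounded}).

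\paragraph{Convergence for vector fields}
The second convergence theorem of \cite{DW} concerns zeros of vector fields. Its proof contracts the norm of the field, sums the step lengths to construct a limit, shows that the limit is a zero, and proves that zeros are unique. We keep the first of these four steps and replace the other three by one use of monotonicity (Theorem~\ref{thm:field}).

\subsection{Outline}

Section~\ref{sec:prelim} fixes the geometric notation. Section~\ref{sec:function} states the main theorem and its constrained version, Section~\ref{sec:field} treats vector fields, and Section~\ref{sec:conclusions} concludes. Complete proofs are in Appendices~\ref{app:function} and~\ref{app:field}.

\section{Preliminaries}
\label{sec:prelim}

We recall the definitions that we need from \cite{DN,DW}. No lemma or theorem of those papers is used.

\subsection{Riemannian geometry}

Let $\M$ be a smooth manifold embedded in $\R^d$, with tangent spaces $\T_x\M\subset\R^d$. We exclude the trivial case of a single point. The manifold carries a Riemannian metric, which may be unrelated to the Euclidean inner product $(\cdot,\cdot)_2$. We write $\gamma_{x,y}:[0,1]\to\M$ for the geodesic from $x$ to $y$ and $\mathcal P_{y\leftarrow x}$ for parallel transport along it. This is a linear map that sends $\dot\gamma_{x,y}(0)$ to $\dot\gamma_{x,y}(1)$. A subset of $\M$ is \emph{geodesically convex} if it contains $\gamma_{x,y}$ whenever it contains $x$ and $y$.

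\subsection{Iso-Riemannian geometry}

The \emph{iso-exponential} $\iexp_x(v)$ is the point reached by following the geodesic from $x$ in the direction $v$ for Euclidean arc length $\|v\|_2$. As in \cite{DW}, we assume throughout that for every $x\in\M$ this map is defined on all of $\T_x\M$ and is a diffeomorphism onto $\M$. Its inverse is the \emph{iso-logarithm} $\ilog_x$. For $x\ne y$ and $\gamma=\gamma_{x,y}$, the \emph{iso-distance}, the iso-logarithm and \emph{iso-parallel transport} are
\begin{equation}
    \idist(x,y)=\int_0^1\|\dot\gamma(t)\|_2\,\mathrm dt,\qquad
    \ilog_x(y)=\idist(x,y)\frac{\dot\gamma(0)}{\|\dot\gamma(0)\|_2},\qquad
    \itrans_{y\leftarrow x}=\frac{\|\dot\gamma(0)\|_2}{\|\dot\gamma(1)\|_2}\,\mathcal P_{y\leftarrow x}.
    \label{eq:iso}
\end{equation}
Also $\idist(x,x)=0$ and $\ilog_x(x)=0$. Since a chord is no longer than its arc,
\begin{equation}
    \|y-x\|_2\le\idist(x,y)=\|\ilog_x(y)\|_2 .
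    \label{eq:chord}
\end{equation}

\section{Convergence from a function perspective}
\label{sec:function}

In this section $f:\R^d\to\R$ is differentiable, $\nabla f$ is its Euclidean gradient, and $\alpha,L>0$. The proofs are in Appendix~\ref{app:function}.

\subsection{Iso-g-convexity and iso-$L$-smoothness as model bounds}

By the equality in \eqref{eq:chord}, the two notions introduced in \cite{DW} can be written with the models \eqref{eq:model}.

\begin{definition}[Strongly iso-g-convex and iso-$L$-smooth functions \cite{DW}]
The function $f$ is \emph{$\alpha$-strongly iso-g-convex} on $\M$ if
\begin{equation}
    f(y)-f(x)\ge m_x^\alpha\bigl(\ilog_x(y)\bigr)\qquad\text{for all }x,y\in\M,
    \label{eq:convex}
\end{equation}
and \emph{iso-$L$-smooth} on $\M$ if
\begin{equation}
    f\bigl(\iexp_x(v)\bigr)-f(x)\le m_x^L(v)\qquad\text{for all }x\in\M,\ v\in\T_x\M.
    \label{eq:smooth}
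\end{equation}
\end{definition}

If both hold, then comparing them at any $v=\ilog_x(y)\ne0$ gives $\alpha\le L$. Hence $0<\alpha r\le1$ whenever $0<r\le1/L$.

\subsection{Finding minimizers by comparing the two models}

The following is \cite[Theorem~3]{DW}, together with the explicit bounds obtained in its proof.

\begin{theorem}[Linear convergence of $\ell^2$-PG-IRD]
\label{thm:main}
Let $f$ be $\alpha$-strongly iso-g-convex and iso-$L$-smooth on $\M$, let $\bar x\in\M$ satisfy $\Proj_{\bar x}\nabla f(\bar x)=0$, and let $0<r\le1/L$.

Then, for every $x^{(0)}\in\M$ and $k\ge0$, the iterates \eqref{eq:scheme} satisfy
\begin{equation}
    \frac\alpha2\|x^{(k)}-\bar x\|_2^2
    \le\frac\alpha2\idist(\bar x,x^{(k)})^2
    \le f(x^{(k)})-f(\bar x)
    \le(1-\alpha r)^k\bigl(f(x^{(0)})-f(\bar x)\bigr).
    \label{eq:rate}
\end{equation}
In particular, $x^{(k)}\to\bar x$ linearly in $\ell^2$.
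\end{theorem}

The passage through function values in \eqref{eq:rate} cannot be replaced by a contraction of the $\ell^2$-error, even for perfectly conditioned problems.

\begin{proposition}[The $\ell^2$-error can grow]
\label{prop:parabola}
For every $K>0$ there is an instance of Theorem~\ref{thm:main} with $\alpha=L=1$ and $r=1/2$ in which $\|x^{(1)}-\bar x\|_2>K\|x^{(0)}-\bar x\|_2$.
\end{proposition}

\subsection{Implications for bounded domains}

Constraints that keep the iterates on a bounded manifold are left to future work in \cite{DW}. Our argument covers the case of a closed geodesically convex subset $\C$ of $\M$. We project $-r\nabla f(x)$ onto the set of feasible steps rather than onto the whole tangent space:
\begin{equation}
    s^{(k)}\in\operatorname*{argmin}_{v\in\ilog_{x^{(k)}}(\C)}\|v+r\nabla f(x^{(k)})\|_2,
    \qquad x^{(k+1)}:=\iexp_{x^{(k)}}(s^{(k)}),\qquad x^{(0)}\in\C.
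    \label{eq:constrained}
\end{equation}
This is an iso-Riemannian version of the update in \cite[Proposition~5]{MRP}. For $\C=\M$ it is \eqref{eq:scheme}.

\begin{proposition}[Convergence on geodesically convex sets]
\label{prop:bounded}
Let $\C$ be a nonempty geodesically convex subset of $\M$ that is closed in $\M$. Let $0<\alpha\le L$ and $0<r\le1/L$, and assume that
\[
    m_x^\alpha\bigl(\ilog_x(y)\bigr)\le f(y)-f(x)\le m_x^L\bigl(\ilog_x(y)\bigr)\qquad\text{for all }x,y\in\C.
\]

Then, $f$ has a unique minimizer $\bar x$ on $\C$, the minima in \eqref{eq:constrained} are attained, and every sequence generated by \eqref{eq:constrained} satisfies \eqref{eq:rate}. If $\C=\M$, then $\Proj_{\bar x}\nabla f(\bar x)=0$.
\end{proposition}

\begin{remark}
The proof in \cite{DW} rests on the estimate $f(x^+)\le f(x)-\frac r2\|\Proj_x\nabla f(x)\|_2^2$, which fails under constraints. For $\C=[1,2]\subset\R$ and $f(x)=x^2/2$, the point $x=1$ is fixed although $f'(1)=1$. So this estimate is not implicit in our argument.
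\end{remark}

\section{Convergence from a vector field perspective}
\label{sec:field}

For a vector field $\xi$ on $\M$, \emph{iso-Riemannian descent} (IRD) is the iteration
\begin{equation}
    x^{(k+1)}:=\iexp_{x^{(k)}}(-r\,\xi_{x^{(k)}}),\qquad x^{(0)}\in\M.
    \label{eq:ird}
\end{equation}
This section is independent of Section~\ref{sec:function}. The proof is in Appendix~\ref{app:field}.

\subsection{Iso-monotonicity and iso-Lipschitzness}

\begin{definition}[Strongly iso-monotone and iso-Lipschitz fields \cite{DW}]
\label{def:field}
The field $\xi$ is \emph{$\alpha$-strongly iso-monotone}, respectively \emph{iso-$L$-Lipschitz}, if for all $x\ne y$ in $\M$
\[
    \bigl(\xi_y-\itrans_{y\leftarrow x}\xi_x,\ \itrans_{y\leftarrow x}\ilog_x(y)\bigr)_2\ge\alpha\,\idist(x,y)^2,
    \quad\text{respectively}\quad
    \|\xi_y-\itrans_{y\leftarrow x}\xi_x\|_2\le L\,\idist(x,y).
\]
\end{definition}

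\subsection{Finding zeros through a residual bound}

The following is \cite[Theorem~5]{DW}, stated for the general iteration \eqref{eq:ird} that its proof treats.

\begin{theorem}[Linear convergence of IRD]
\label{thm:field}
Let $\xi$ be $\alpha$-strongly iso-monotone with $\alpha>0$ and iso-$L$-Lipschitz, let $\bar x\in\M$ satisfy $\xi_{\bar x}=0$, and let $0<r<2\alpha/L^2$.

Then, $q:=(1-2\alpha r+L^2r^2)^{1/2}$ lies in $[0,1)$, and the iterates \eqref{eq:ird} satisfy
\[
    \alpha\|x^{(k)}-\bar x\|_2\le\|\xi_{x^{(k)}}\|_2\le q^k\|\xi_{x^{(0)}}\|_2\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{remark}
The bound in \cite{DW} is $\|x^{(k)}-\bar x\|_2\le\frac{r}{1-q}q^k\|\xi_{x^{(0)}}\|_2$. Our proof shows that $q\ge1-\alpha r$, so the constant $1/\alpha$ is never larger than $r/(1-q)$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Linear convergence of $\ell^2$-PG-IRD follows from one comparison in one tangent space, and the geometry enters only through \eqref{eq:chord}. The PL inequality is not needed for this theorem. It remains the appropriate tool for objectives that satisfy it without being strongly iso-g-convex, which \cite{DW} treats in a separate corollary and which we do not consider.

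The constrained scheme raises a computational question. On a curve, \eqref{eq:constrained} simply truncates the step at an end point. In higher dimensions the set of feasible steps is star-shaped but need not be convex, and it would be useful to know when one can project onto it efficiently.

\appendix

\section{Related work}
\label{app:related}

We group earlier proofs of linear convergence by the quantity that they estimate.

\paragraph{Proofs through distances}
In Euclidean space one can expand the squared distance to the minimizer, or show that the gradient step is a contraction \cite[Theorem~3.6]{GG}. By Proposition~\ref{prop:parabola}, the resulting $\ell^2$-inequality is false in our setting. Riemannian versions use the intrinsic distance together with triangle comparison and a curvature bound \cite{ZS,KY}. Theorem~\ref{thm:main} assumes no such bound, and the iso-distance need not be a metric.

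\paragraph{Proofs through the gradient norm}
Polyak's argument \cite{Polyak}, as presented in \cite{KNS}, is very short when the PL inequality is a hypothesis. In Theorem~\ref{thm:main} it is not, so it has to be derived. This is \cite[Theorem~2]{DW}, proved there with the Cauchy--Schwarz inequality and the maximization of a scalar quadratic. In our notation, that route computes the minima of $m_x^\alpha$ and $m_x^{1/r}$ separately and then takes their ratio. We use the same two models but compute neither minimum. Our final passage from function values to iterates is the one in \cite{DW}.

\paragraph{Proofs through model comparison}
Nesterov \cite{Nesterov} treats composite objectives by restricting the model to the segment towards the minimizer. He then applies convexity along the segment and quadratic growth, and optimizes the position on the segment, at the price of a constant factor in the iteration count. Mart\'inez-Rubio, Roux and Pokutta \cite[Proposition~5]{MRP} prove a Levi-Civita counterpart of his result. The closest precedent for our argument is the analysis of trust-region Newton steps in \cite{KSJ}, which compares the minima of an upper and a lower quadratic model over a convex subset of Euclidean space. The proximal-PL analysis in \cite{KNS} is of the same kind. We observe that a single test vector suffices for this comparison, and that the iso-logarithm supplies it.

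\paragraph{Proofs for vector fields}
The computation that produces $q$ in Theorem~\ref{thm:field} is the one in \cite{DW}. It goes back to Zarantonello \cite{Zarantonello} in Hilbert space; see \cite{Cai} for the Levi-Civita setting. Bounding the error by the residual is standard for strongly monotone operators. It carries over because iso-parallel transport preserves the $\ell^2$-norm of the iso-logarithm.

\section{Proofs of the results in Section~\ref{sec:function}}
\label{app:function}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x$ and $x^+$ be consecutive iterates. Up to an additive constant, $m_x^{1/r}(\cdot)$ equals $\frac1{2r}\|\cdot+\,r\nabla f(x)\|_2^2$. So it is minimized over $\T_x\M$ by the orthogonal projection $s=-r\Proj_x\nabla f(x)$. With $v:=\ilog_x(\bar x)$ we obtain
\begin{equation}
    f(x^+)-f(x)\;\le\;m_x^{1/r}(s)\;\le\;m_x^{1/r}(\alpha rv)\;=\;\alpha r\,m_x^\alpha(v)\;\le\;\alpha r\bigl(f(\bar x)-f(x)\bigr).
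    \label{eq:chain}
\end{equation}
The four steps are \eqref{eq:smooth} with $L\le1/r$, the minimality of $s$, substitution in \eqref{eq:model}, and \eqref{eq:convex}. Thus $f(x^+)-f(\bar x)\le(1-\alpha r)(f(x)-f(\bar x))$. As $1-\alpha r\ge0$, induction gives the last inequality in \eqref{eq:rate}. The middle one is \eqref{eq:convex} at the base point $\bar x$, where the linear term vanishes because $\nabla f(\bar x)\perp\T_{\bar x}\M$. The first one is \eqref{eq:chord}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parabola}]
Let $\M=\{(t,t^2):t\in\R\}$ with the induced metric, and let $\sigma(t)=\int_0^t\sqrt{1+4u^2}\,\mathrm du$ be the signed arc length from the vertex. In the coordinate $\sigma$, the iso-exponential and iso-logarithm are addition and subtraction on $\R$. For $a>0$ put
\[
    f(x_1,x_2)=\tfrac12\bigl(\sigma(x_1)-\sigma(-a)\bigr)^2 .
\]
Then \eqref{eq:convex} and \eqref{eq:smooth} are equalities with $\alpha=L=1$, and $\bar x=(-a,a^2)$. A step with $r=1/2$ halves the arc to $\bar x$, so it sends $x^{(0)}=(a,a^2)$ to $x^{(1)}=(0,0)$. The $\ell^2$-error changes from $2a$ to $a\sqrt{1+a^2}$, and it suffices to take $a=2K$.
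\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
For $x\in\C$, the set $S_x:=\ilog_x(\C)=(\iexp_x)^{-1}(\C)$ is nonempty and closed, so the minimum in \eqref{eq:constrained} is attained. If $v=\ilog_x(y)\in S_x$ and $t\in[0,1]$, then $\iexp_x(tv)$ lies on $\gamma_{x,y}$, and hence $tv\in S_x$.

Fix $x\in\C$. On $S_x$ the continuous function $f\circ\iexp_x$ is at least $f(x)+m_x^\alpha$, so it is coercive and attains its minimum. Thus $f$ has a minimizer $\bar x$ on $\C$. For $v\in S_{\bar x}$ and $t\in(0,1]$ we have
\[
    0\le f\bigl(\iexp_{\bar x}(tv)\bigr)-f(\bar x)\le m_{\bar x}^L(tv).
\]
Dividing by $t$ and letting $t\to0$ gives $(\nabla f(\bar x),v)_2\ge0$. If $\C=\M$, this holds for all tangent vectors, so $\Proj_{\bar x}\nabla f(\bar x)=0$. In general, the lower model bound now gives $f(y)-f(\bar x)\ge\frac\alpha2\idist(\bar x,y)^2$ for $y\in\C$. With \eqref{eq:chord}, this proves uniqueness and the first two inequalities in \eqref{eq:rate}.

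Finally, the step from an iterate $x$ minimizes $m_x^{1/r}$ over $S_x$, and $S_x$ contains $\alpha r\ilog_x(\bar x)$ because $0<\alpha r\le1$. So \eqref{eq:chain} holds unchanged and gives the last inequality in \eqref{eq:rate}.
\end{proof}

\section{Proof of the result in Section~\ref{sec:field}}
\label{app:field}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
For $x\ne y$ put $u:=\dot\gamma_{x,y}(1)/\|\dot\gamma_{x,y}(1)\|_2$ and $w:=\xi_y-\itrans_{y\leftarrow x}\xi_x$. By \eqref{eq:iso} we have $\itrans_{y\leftarrow x}\ilog_x(y)=\idist(x,y)\,u$, so Definition~\ref{def:field} gives
\begin{equation}
    \alpha\,\idist(x,y)\le(w,u)_2\le\|w\|_2\le L\,\idist(x,y).
    \label{eq:sandwich}
\end{equation}
In particular $\alpha\le L$, and therefore $(1-\alpha r)^2\le q^2<1$.

For $x=\bar x$ we have $w=\xi_y$, so \eqref{eq:chord} and \eqref{eq:sandwich} give $\alpha\|y-\bar x\|_2\le\|\xi_y\|_2$. This also holds for $y=\bar x$, and it is the first claimed inequality.

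Now let $x$ and $y$ be consecutive iterates and put $a:=\|\xi_x\|_2$. If $a=0$, then $y=x$ and $\xi_y=0$. Otherwise $\ilog_x(y)=-r\xi_x$, so $\idist(x,y)=ra$ and $\itrans_{y\leftarrow x}\xi_x=-au$. By \eqref{eq:sandwich},
\[
    \|\xi_y\|_2^2=\|w-au\|_2^2=\|w\|_2^2-2a(w,u)_2+a^2\le(L^2r^2-2\alpha r+1)a^2=q^2a^2 .
\]
The second claimed inequality follows by induction.
\end{proof}

\end{document}
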